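\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hL}{\widehat{L}}

\begin{document}
\title{Tight Bounds for Random Access to Universally Compressed Images with a Fixed Number of Reads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large images and volumes are compressed in tiles, so that a small region can be retrieved without reading the whole file. We determine how many bits such random access must cost. The input is a $d$-dimensional array of $N=n^d$ pixels, $d\ge2$, and the benchmark is the best context model with a fixed alphabet and template. The decoder holds a header in memory and must recover any pixel with $t$ reads of $w\ge\log^2N$ consecutive bits. We charge for the header and for the worst case redundancy above the minimax value; computation is unrestricted. Let $\alpha_t=1/d+\cdots+1/d^t$. We construct a code that costs $O(N/w^{\alpha_t})$ bits, and at most 3 bits once $w^{\alpha_t}$ exceeds a constant multiple of $n$. For every fixed $t$, and $w^{\alpha_t}$ below a small constant multiple of $n$, we prove a matching lower bound for all codes. The lower bound requires the alphabet or the template to exceed a size that depends only on $d$, and it covers 8-bit images with four-pixel contexts. For these model classes, tiles are optimal for one read and polynomially suboptimal for two. We also show that, for the same classes, decoding a pixel from polylogarithmically many bits costs $N/\mathrm{polylog}\,N$ bits.
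\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}

Satellite images, microscope scans, and simulation volumes are often far larger than the part that a user wants to see. The storage device delivers contiguous ranges of bits, and each request is expensive. A useful compression format must therefore combine a short file with access through a few short reads.

For sequences, Krishnan and Baron~\cite{KB} obtain both properties by fitting one context tree to the entire length-$N$ input and coding $B$ blocks separately with that tree. Any block can be decoded on its own, and the redundancy is about $B\log(N/B)$ bits above Rissanen's bound. This term pays for the context that is missing at the start of each block. They conclude by pointing to random access in JPEG2000~\cite{Taubman}, and ask whether their approach extends to the two-dimensional contexts of Weinberger et al.~\cite{WRA}.

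The difficulty that they mention is the number of contexts. A second difficulty remains even when that number is constant. A square tile lacks context along whole sides, so $B$ tiles lose on the order of $\sqrt{NB}$ bits. Is this loss an artifact of tiling, or does every format with random access suffer it? We show that the answer depends on the number of reads, and we find the dependence.

\subsection{Related work}

Ferragina and Venturini~\cite{FV} store a string in its high-order empirical entropy plus a lower order term, with constant access time. Mazumdar et al.~\cite{MCW} and Tatwawadi et al.~\cite{TBW} relate the number of probes to the excess rate. These results concern sequences.

P\u{a}tra\c{s}cu~\cite{Patrascu} showed that, for zeroth-order entropy and for prefix sums, the redundancy can decay exponentially in the number of probes. P\u{a}tra\c{s}cu and Viola~\cite{PV} matched this for prefix sums, up to a constant factor in the exponent. Viola et al.~\cite{VWY} store a walk on a fixed graph within $O(1)$ bits of its information content with $O(\log N)$ access time, and ask which other correlated sources admit efficient local decoding. Their construction relies on the fact that a single state separates the past from the future.

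Reyes and Neuhoff~\cite{RN10,RN16} compress a Markov random field by coding a set of lines and then the strips between them, and they analyze the redundancy of that method. De and Kempa~\cite{DK} give random access to two-dimensional strings, with space measured against the size of a grammar. We are not aware of earlier matching bounds on the cost of random access for context models in two or more dimensions.

We use several known ideas. Our code combines recursive conditioning on boundaries, as in nested dissection~\cite{George} and the multiscale models of Luettgen et al.~\cite{LKWT}, with P\u{a}tra\c{s}cu's spill-over representation~\cite{Patrascu}. G\'al and Miltersen~\cite{GM} showed that queries whose answers form an error correcting code force redundancy, and publishing frequently probed cells is the method of~\cite{PV}. That local constraints on a lattice can protect about a boundary's worth of information is known from Bravyi et al.~\cite{BPT} and Yoshida~\cite{Yoshida}. Our main lower bound superimposes such codes at $t$ scales, on top of fresh randomness at the finest scale, and shows that each scale consumes a read of its own.

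\subsection{Contributions}

Let $\Delta(t,w)$ be the least possible sum of header length and excess redundancy, over codes that recover any pixel of an array of $N=n^d$ pixels with $t$ reads of $w$ bits. The alphabet, the template, and $d\ge2$ are fixed, $w\ge\log^2N$, and computation is unrestricted. Define
\[
\alpha_t\triangleq\frac1d+\frac1{d^2}+\cdots+\frac1{d^t},\qquad\alpha_0\triangleq0 .
\]
Our contributions are
({\em i}) a code showing that $\Delta(t,w)=O(N/w^{\alpha_t})$, and that $\Delta(t,w)\le3$ if $w^{\alpha_t}\ge Cn$;
({\em ii}) a matching bound $\Delta(t,w)=\Omega(N/w^{\alpha_t})$ for each fixed $t$, if $w^{\alpha_t}\le cn$; and
({\em iii}) a bound $\Delta(t,w)=\Omega\big(N/(t^dw)^{1/(d-1)}\big)$ that is uniform in $t$, if $t^dw\le cn^{d-1}$.
The lower bounds hold for the {\em rich} model classes defined in Section~\ref{sec:prelim}, which include 8-bit images with four-pixel contexts and binary images with a sufficiently large fixed template. They allow adaptive reads and arbitrary encoders.

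For images, write $B=N/w$ as in~\cite{KB}. In the range of ({\em ii}), random access then costs
\[
\Theta\big(B\,(N/B)^{2^{-t}}\big)\ \text{bits}.
\]
The $\sqrt{NB}$ loss of tiling is thus necessary for one read, and each further read takes the square root of the loss per block. By ({\em iii}), the loss per block is still $\Omega(1/t^2)$ when $t$ grows, in contrast to the exponential decay in one dimension.

Section~\ref{sec:prelim} gives the definitions, Section~\ref{sec:alg} constructs the code, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Image Compression Preliminaries}\label{sec:prelim}

\subsection{Context sources}

Fix $d\ge2$, a finite alphabet $\cl X$ with $|\cl X|\ge2$, and a radius $D\ge1$. Let $V=\{0,\ldots,n-1\}^d$ and $N=n^d$. An {\em image} is an element $x\in\cl X^V$, scanned in lexicographic order. The {\em context} $s_v$ of pixel $v$ lists the values $x_{v+u}$ for all lexicographically negative $u\in\{-D,\ldots,D\}^d$, with a special symbol $*$ for positions outside $V$. For $d=2$ and $D=1$ these are the west, northwest, north, and northeast neighbors, the template of LOCO-I~\cite{WSS}. A {\em context source} $\theta$ assigns a distribution on $\cl X$ to each context, and
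\[
P_\theta(x)\triangleq\prod_{v\in V}\theta(x_v\mid s_v).
\]
Logarithms are to base 2. Put $P_0=2\lceil\log(16d+24)\rceil+3$. We call the model class {\em rich} if
\[
|\cl X|\ge16d+24\qquad\text{or}\qquad D\ge2P_0 .
\]
For $d=2$ this means at least 56 symbols or radius at least 30. Unless stated otherwise, constants depend only on $(d,\cl X,D)$, and $N$ is sufficiently large.

\subsection{Universal compression}

Let $\hL(x)\triangleq-\log\max_\theta P_\theta(x)$. The {\em worst case redundancy} of a prefix code $x\mapsto y(x)$ is
\[
\rho\triangleq\max_x\big\{|y(x)|-\hL(x)\big\}.
\]
By Kraft's inequality, $\rho$ is at least Shtarkov's minimax value~\cite{Shtarkov},
\[
\rho^*\triangleq\log\sum_x2^{-\hL(x)},
\]
and a Shannon code comes within one bit of it. This is the exact quantity that Rissanen's formula~\cite{Rissanen} approximates. We have $0\le\rho^*=O(\log N)$, because there are polynomially many tables of symbol counts per context, and the images sharing a table contribute at most 1 to the sum.

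\subsection{Random access}

A {\em $(t,w)$-code with header length $h$} is a prefix code with a deterministic local decoder. The decoder is given a position $v$ and the first $h$ bits of $y(x)$. It then makes at most $t$ {\em reads}, each of which returns $w$ consecutive bits from an adaptively chosen offset, and it must output $x_v$. Bits beyond the end of the codeword are zero. The header plays the role of the model description and block index that a tiled format keeps in memory. We define
\[
\Delta(t,w)\triangleq\min\,\{\rho-\rho^*+h\},
\]
where the minimum is over all $(t,w)$-codes and header lengths.

\section{Nested-Boundary Algorithm}\label{sec:alg}

\subsection{Overview}

{\bf Encoder:} The image is divided into nested boxes with sides $\ell_t\ge\cdots\ge\ell_0=1$. The header describes the boundaries of the largest boxes, in $O(N/\ell_t)$ bits. Each box has a record that describes the boundaries of its children, given its own boundary. A record at level $j$ has $O(\ell_j^d/\ell_{j-1})$ bits, so it fits in one read if $\ell_j^d\approx w\ell_{j-1}$. This recurrence gives $\ell_j\approx w^{\alpha_j}$.

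{\bf Decoder:} The decoder descends toward the requested pixel and reads one record per level. Symbol counts are carried along with the boundaries. They make the code universal, and they determine all addresses without pointers.

\subsection{Boxes and labels}

Assume $w\ge\log^2N$, and let $\epsilon>0$ be a small constant that is fixed below. Let $\ell_j$ be the largest power of two not exceeding $(\epsilon w)^{\alpha_j}$. For $j\ge1$ we have $d\alpha_j=1+\alpha_{j-1}$ and $\frac12\le(d-1)\alpha_j<1$. Therefore
\begin{equation}\label{eq:scales}
\ell_j^d\le2\epsilon w\,\ell_{j-1},\qquad
2^{1-d}\sqrt\epsilon\,\log N\le\ell_j^{d-1}\le\epsilon w .
\end{equation}
A {\em box} of level $j\in\{0,\ldots,t\}$ is a nonempty intersection of $V$ with a cube of the grid of spacing $\ell_j$. Its {\em children} are the boxes of level $j-1$ inside it.

The {\em window} of pixel $v$ is $v+\{-D,\ldots,D\}^d$, and its {\em pattern} is the content of the window, with $*$ outside $V$. Pixel $v$ is {\em interior} to a set $Q\subseteq V$ if the part of its window in $V$ lies in $Q$. The {\em rim} of $Q$ consists of its pixels within sup-distance $2D$ of $\Z^d\setminus Q$. The {\em label} of a filling $x\in\cl X^Q$ consists of the values on the rim and, for each pattern, the number of interior pixels with that pattern.

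The label of a level-$j$ box takes $2^{O(\ell_j^{d-1})}$ values. The label of a single pixel is its value, and the label of $V$ determines $P_\theta(x)$ for every $\theta$.

\begin{lemma}\label{lem:labels}
If $Q\subseteq V$ is partitioned into boxes, then their labels determine the label of $Q$.
\end{lemma}

\begin{proof}
The rim of $Q$ is contained in the union of the rims of the parts. Pixels interior to one part are counted by the label of that part. If $v$ is interior to $Q$ but to no part, then its window meets at least two parts. Every pixel of the window in $V$ is then within distance $2D$ of a part other than its own, and hence lies on a rim. So the pattern of $v$ is known.
\end{proof}

\subsection{Encoding a box}

We represent a filling of a box $Q$ with label $\lambda$ by a {\em spill} in $\{0,\ldots,K-1\}$ and a binary {\em string} of length $M$, following~\cite{Patrascu}. The numbers $K$ and $M$ depend only on $(Q,\lambda)$, and we maintain
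\[
K\le2^{s+1},\qquad s\triangleq\lceil\log N\rceil+3 .
\]
The label and spill together form the {\em summary} of the box. A pixel has $K=1$ and $M=0$. A box with one child uses the representation of that child. Boxes with two or more children are called {\em branching}, and there are fewer than $N$ of them.

By (\ref{eq:scales}), a summary at level $j$ can be written in $O(\epsilon^{-1/2}\ell_j^{d-1})=O(\sqrt\epsilon\,w)$ bits. The summaries of all children of a level-$j$ box can be written in $O(\epsilon^{-1/2}\ell_j^d/\ell_{j-1})=O(\sqrt\epsilon\,w)$ bits. We fix $\epsilon$ so that both lengths are at most $a\triangleq\lfloor w/4\rfloor$.

Consider a branching box $Q$ with label $\lambda$. Let $\cl Z$ be the set of all tuples of child summaries whose labels yield $\lambda$, so that $|\cl Z|\le2^a$. For $z\in\cl Z$, let $M_z$ be the total length of the children's strings. Put
\[
T=\sum_{z\in\cl Z}2^{M_z},\qquad\mu=\max\{0,\lfloor\log T\rfloor-a-s\}.
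\]
Concatenate the children's strings, and append zeros if the result has fewer than $\mu$ bits. Call the last $\mu$ bits the {\em tail} and the rest the {\em front}. The pair ($z$, front) has
\[
\nu=\sum_{z\in\cl Z}2^{\max\{0,M_z-\mu\}}
\]
possible values, which we number $0,\ldots,\nu-1$. Let $R=\max\{0,\lfloor\log\nu\rfloor-s\}$. The $R$ low-order bits of the number form the {\em record} of $Q$, and its quotient by $2^R$ is the spill. The string of $Q$ is the record followed by the tail. Thus $K=\lceil\nu/2^R\rceil\le2^{s+1}$ and $M=R+\mu$.

\begin{lemma}\label{lem:spill}
Every record has at most $a+1$ bits. Let $F(Q,\lambda)$ be the number of fillings of $Q$ with label $\lambda$, and let $\beta(Q)$ be the number of branching boxes among $Q$ and its descendants. Then
\begin{equation}\label{eq:count}
K2^M\le(1+2^{-s})^{2\beta(Q)}F(Q,\lambda).
\end{equation}
\end{lemma}

\begin{proof}
It suffices to consider a branching box. If $\mu=0$, then $\nu=T<2^{a+s+1}$. Otherwise $2^{a+s}\le T2^{-\mu}<2^{a+s+1}$ and $\nu\le T2^{-\mu}+2^a$. In both cases $\nu2^\mu\le(1+2^{-s})T$ and $\nu<2^{a+s+2}$, so $R\le a+1$.

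If $R=0$, then $K=\nu$. Otherwise $K2^R\le\nu+2^R\le(1+2^{-s})\nu$. Hence $K2^M\le(1+2^{-s})^2T$. Finally, $T$ is the sum of $\prod_iK_i2^{M_i}$ over the tuples of child labels $(\lambda_i)$ that yield $\lambda$. By Lemma~\ref{lem:labels}, $F(Q,\lambda)$ is the sum of $\prod_iF(Q_i,\lambda_i)$ over the same tuples. Induction gives (\ref{eq:count}).
\end{proof}

\subsection{The codeword}

Let $z$ now be the tuple of summaries of the level-$t$ boxes, and let $M_z$ be the total length of their strings. By Lemma~\ref{lem:labels}, $z$ determines $\hL(x)$, which we write as $\hL(z)$. Since $(1+2^{-s})^{2N}<2$, inequality (\ref{eq:count}) gives
\[
\sum_z2^{M_z-\hL(z)}\le2\sum_x2^{-\hL(x)}=2^{\rho^*+1}.
\]
Hence there is a prefix code for $z$ with lengths at most
\begin{equation}\label{eq:top}
\hL(z)-M_z+\rho^*+2 .
\end{equation}
The encoder describes $z$ with this code or with the plain fixed-length code, whichever is shorter, and signals its choice with one bit. It then appends the strings of the level-$t$ boxes.

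\subsection{Decoder}

The decoder maintains the following state for the current box containing $v$. It knows the summary of the box. It also knows that the string of the box consists of an explicitly known prefix followed by a contiguous segment of the file, at a known address and of known length. Either part may be empty. This state is available at level $t$ once $z$ is known.

At a branching box, the label determines $R$. The record is the first $R$ bits of the string, so at most one read completes it. The record and spill give the children's summaries and the front. The front followed by the tail is again a known prefix followed by a file segment. The string of the required child is a substring of it, at a position determined by the children's labels, and therefore has the same form. At level 0 the summary is the pixel value.

\begin{theorem}\label{thm:upper}
For every model class there is a constant $C$ with the following property. For all $t\ge1$ and $w\ge\log^2N$, there is a $(t,w)$-code with
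\[
\rho\le\rho^*+3\qquad\text{and}\qquad h\le CN/w^{\alpha_t}.
\]
If $w^{\alpha_t}\ge Cn$, then we may take $h=0$.
\end{theorem}

\begin{proof}
The code is prefix-free because $z$ determines the remaining length, and (\ref{eq:top}) gives $\rho\le\rho^*+3$. If $\ell_t<n$, then the description of $z$ has $O(\lceil n/\ell_t\rceil^d\ell_t^{d-1})=O(N/w^{\alpha_t})$ bits. We let the header cover it, and the descent uses at most $t$ reads.

If $\ell_t\ge n$, which holds when $w^{\alpha_t}\ge Cn$, then there is a single top box. The description of $z$ has at most $a+1$ bits and is followed immediately by the first record. One read fetches both, so no header is needed.
\end{proof}

The descent recovers the entire level-1 box containing $v$, which is a tile of side $\Theta(w^{1/d})$. All tiles can therefore be decoded by independent parallel units, as in~\cite{KB}. The proof uses only the fact that pattern counts determine the likelihood, so Theorem~\ref{thm:upper} also holds for homogeneous Markov random fields of finite range.

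\section{Lower Bounds}\label{sec:lower}

\subsection{Overview}

We build images in which many pixels depend on independent messages at each of $t+1$ scales. At scale $\ell$, the message of a block has about $\ell^{d-1}$ bits and is nearly determined by any small fraction of these pixels in the block. We then sort the parts of the file into $t+1$ classes by the number of pixels that read them. With $t$ reads, some class is often skipped. The more popular parts are too few to hold the messages of the skipped scale. The less popular parts can be split at random into two halves, each of which reveals many of the same messages. Those messages are then stored twice.

\subsection{A family of hard images}

We first need a code that can be computed by shifts and additions.

\begin{lemma}\label{lem:code}
Let $1/\eta\ge2$ and $\ell\ge1/\eta$ be powers of two, and let $\kappa=\eta\ell$. There is a polynomial $f$ of degree at most $\ell-\kappa$, with coefficients in $\F^{3/\eta}$, such that the following holds. For every nonzero $g\in\F[X_1,\ldots,X_{d-1}]$ of degree less than $\kappa$ in each variable, at most a $2(d-1)\eta$ fraction of the $\ell^{d-1}$ coefficients of
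\begin{equation}\label{eq:code}
g\cdot f(X_1)\otimes\cdots\otimes f(X_{d-1})
\end{equation}
are zero.
\end{lemma}

\begin{proof}
Choose $f$ uniformly, and first let $g\ne0$ be univariate with lowest term $X^i$. The coefficients of $X^i,\ldots,X^{i+\ell-\kappa}$ in $gf$ are an invertible triangular function of the coefficients of $f$, so they are independent and uniform. The probability that $\kappa$ of them vanish is at most $2^\ell2^{-3\kappa/\eta}=2^{-2\ell}$. There are fewer than $2^\ell$ choices of $g$. Hence for some $f$, every such $gf$ has at least $(1-2\eta)\ell$ nonzero coefficients.

The same bound holds when $g$ has vector coefficients, by restriction to one nonzero coordinate. Applying it to one variable at a time shows that a fraction of at least $(1-2\eta)^{d-1}$ of the coefficients in (\ref{eq:code}) are nonzero.
\end{proof}

The next lemma collects all that we use about the source. Its last property is list decodability from erasures (see~\cite{Guruswami}), which we obtain by concatenating (\ref{eq:code}) with a Hadamard code.

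\begin{lemma}\label{lem:hard}
Fix a rich class, $\gamma\in(0,1)$, and integers $J,k_0\ge1$. There are constants $\eta>0$ and $b$, and a power of two $n'=\Omega(n)$, with the following property; all three may depend on $\gamma,J,k_0$. Let $\ell_0=1$, and let $\ell_1,\ldots,\ell_J$ be any powers of two in $[1/\eta,n']$. Then there is an injective map from coin vectors $\xi\in\F^m$, for some $m$, to images $x(\xi)$, such that:
\begin{enumerate}
\item[(a)] $\hL(x(\xi))\le m+O(n^{d-1})$ for every $\xi$.
\item[(b)] There is a cube $\Lambda$ of $N'=(n')^d$ {\em sites}, each of which owns $2^b$ fixed pixel positions, called {\em queries}.
\item[(c)] For $0\le j\le J$, divide $\Lambda$ into $B_j=N'/\ell_j^d$ cubical {\em blocks} of side $\ell_j$. Each block has a {\em message} consisting of $k_j$ coordinates of $\xi$, where $k_j=(\eta\ell_j)^{d-1}$ for $j\ge1$. Different blocks use disjoint coordinates.
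\item[(d)] The values of any set containing at least a $\gamma$ fraction of the queries of a block leave at most $4/\gamma$ possibilities for its message.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf A machine.} Each cell of $\Z^{d-1}$ holds a memory bit $\mathsf m$, a head bit $\mathsf h$, and an accumulator bit $\mathsf a$. At each time step all cells obey the same instruction. There are $2(d-1)$ {\em move} instructions, which translate all bits $\mathsf h$ and $\mathsf a$ by a signed unit vector. Five more instructions act only in cells with $\mathsf h=1$:
\begin{center}
\begin{tabular}{ll}
{\em load}: $\mathsf a\gets\mathsf m$, & {\em nand}: $\mathsf a\gets\neg(\mathsf a\wedge\mathsf m)$,\\
{\em store}: $\mathsf m\gets\mathsf a$, & {\em toss}: $\mathsf a\gets$ a fresh coin,\\
{\em idle}: no change. &
\end{tabular}
\end{center}
Fix an initial state and a sequence of instructions. Let pixel $(i,z)$ display the $i$th instruction and the contents of cell $z$ after it, with slice $i=0$ showing the initial state. This takes $8(2d+3)=16d+24$ symbols. The places where coins are tossed do not depend on the outcomes. Let $\xi$ list the $m$ coins tossed inside $V$, and set all other coins to zero. Every coin of $\xi$ is displayed, so $\xi\mapsto x(\xi)$ is injective.

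Suppose $|\cl X|\ge16d+24$. A radius-1 context without $*$ shows the current instruction, in the preceding pixel of the same slice. It also shows the neighboring cells at the previous time. It therefore determines the pixel, except for the coin when one is tossed. Let $\theta$ follow this rule with fair coins, and let it be uniform in all other contexts. Only $O(n^{d-1})$ contexts contain $*$, which proves (a).

Suppose instead that $D\ge2P_0$. Write each symbol as bits $b_1,\ldots,b_k$, one of which is $\mathsf a$, where $2k+3=P_0$. Replace it by the word $110\,b_10\,b_20\cdots b_k0$, laid along the last axis, and let $\xi$ list the coins whose pixels fall in $V$. The pair $11$ occurs only at the start of a word. A context of radius $2P_0$ without $*$ thus reveals the position within the current word and all the neighboring symbols used above, and (a) follows in the same way.

{\bf Array operations.} Start with heads on the lattice $P\Z^{d-1}$, for a constant $P$. Regard the memory bit at $Pz+(i,0,\ldots,0)$ as entry $z$ of array $i$, for $0\le i<P$. By moving, loading, applying nand, tossing, and storing, the heads can do any of the following in $O(P)$ instructions: copy an array, shift it by a unit vector, fill it with coins, or form the entrywise NAND of two arrays. With scratch arrays we obtain all entrywise Boolean operations. No head moves farther than $2P$ from its starting cell.

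{\bf The program.} Let $\eta\le\gamma^2/(16d)$ be a power of $1/2$. Time is divided into {\em rounds}, and a site is a pair $v=(\tau,z)$ of a round and an array index. For each level $j\ge1$, group the rounds into {\em epochs} of $\ell_j$ rounds, and divide the indices into aligned cubes of side $\ell_j$. A block of level $j$ is the product of an epoch and such a cube. The initial memory holds a mask array that marks the lowest corner, of side $\eta\ell_j$, of each cube.

During an epoch, the machine fills an array with coins and applies the mask. This leaves a polynomial $g$ with $k_j$ coefficients in each cube. The machine then computes the product (\ref{eq:code}) by shifts and additions, one axis at a time, with the coefficients of $f$ built into the instructions. The product has degree less than $\ell_j$ in each variable, so it stays inside its cube. At the end of the epoch it is copied to display arrays, where it remains throughout the next epoch. The coins $g$ are the message of the corresponding block of that next epoch. Write $c_j(v)$ for the coefficient displayed at site $v$.

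This takes $O(\ell_j)$ array operations per epoch, which we schedule as $O(1)$ per round. At the start of every round, before these operations, the machine also fills $k_0$ arrays with coins. Their entries at site $v$ form its level-0 message $c_0(v)$. Put
\[
o(v)=(c_0(v),c_1(v),\ldots,c_J(v))\in\F^b .
\]
The machine computes and stores each of the $2^b$ linear forms in $o(v)$. The pixels that display these stored bits are the queries of $v$.

The number of arrays and the number of operations per round do not depend on the $\ell_j$. We can therefore take $P$ constant and pad every round to a constant number $P'\ge P$ of instructions. Let $n'$ be the largest power of two not exceeding $n/(4P'P_0)$, and let $\Lambda=\{n',\ldots,2n'-1\}^d$. All queries and message coins of blocks in $\Lambda$ lie inside $V$. This gives (b) and (c).

{\bf Erasures.} Let $S$ contain at least a $\gamma$ fraction of the queries of a level-$j$ block. The forms in $S$ are linear in $\xi$. Let $W$ be the space of messages of those $\xi$ on which all these forms vanish. The messages consistent with given answers lie in one coset of $W$, so we must show $|W|\le4/\gamma$. If $j=0$, then at most $1/\gamma$ vectors $o(v)$ are annihilated by $\gamma2^b$ distinct forms, and we are done.

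Let $j\ge1$. At least a $\gamma/2$ fraction of the sites have at least a $\gamma/2$ fraction of their queries in $S$. At such a site, the forms in $S$ annihilate at most $2/\gamma$ vectors. Hence $c_j(v)$, a linear function of the message, takes at most $2/\gamma$ values on $W$ and vanishes on at least $\gamma|W|/2$ elements. If $|W|>4/\gamma$, then more than $\gamma|W|/4$ of these elements are nonzero. By averaging, some nonzero message has $c_j(v)=0$ on at least a $\gamma^2/8$ fraction of the sites. This contradicts Lemma~\ref{lem:code}, because $2(d-1)\eta<\gamma^2/8$.
\end{proof}

\subsection{Pages and redundancy}\label{subsec:pages}

Fix a $(t,w)$-code with $w\ge\log N$ and a family from Lemma~\ref{lem:hard}. We may assume $\rho\le N$, since otherwise both lower bounds hold. Choose $\xi$ uniformly, and let $Y$ be the codeword of $x(\xi)$, padded with zeros to a common length $m+r$. By (a) we may take
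\begin{equation}\label{eq:r}
r=\rho+O(n^{d-1}).
\end{equation}
The string $Y$ determines the image, so its entropy is $H(Y)=m$.

Divide $Y$ into {\em pages} of $w$ bits. A read is contained in the page where it starts and the next page. We ignore reads that start beyond $Y$, and regard all later bits as known zeros. There are $O(N)$ pages, so a list of $i$ pages or adjacent pairs of pages, with their addresses and contents, has a prefix-free description of at most $5wi+1$ bits.

The following variant of Han's inequality~\cite{CT} says that information which survives the loss of any one part of $Y$ must be paid for with redundancy.

\begin{lemma}\label{lem:han}
Divide the bit positions of $Y$ into $p$ fixed parts, with contents $Y_1,\ldots,Y_p$, and let $Y_{-\sigma}$ denote all parts except $Y_\sigma$. For every function $G$ of $Y$,
\[
H(G)\le(p-1)r+\sum_{\sigma=1}^pH(G\mid Y_{-\sigma}).
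\]
\end{lemma}

\begin{proof}
We have $H(Y_\sigma\mid Y_{-\sigma})=m-H(Y_{-\sigma})\ge|Y_\sigma|-r$, where $|Y_\sigma|$ is the number of bits in part $\sigma$. These entropies therefore sum to at least $m-(p-1)r$. On the other hand,
\[
H(Y_\sigma\mid Y_{-\sigma})=H(G\mid Y_{-\sigma})+H(Y_\sigma\mid Y_{-\sigma},G).
\]
By the chain rule, the last terms sum to at most $H(Y\mid G)=m-H(G)$.
\end{proof}

\subsection{A fixed number of reads}

\begin{theorem}\label{thm:lower}
For every rich class and every $t\ge1$, there is $c>0$ such that the following holds for large $N$. If $w\ge\log N$ and $w^{\alpha_t}\le cn$, then every $(t,w)$-code satisfies
\[
\rho+h\ge cN/w^{\alpha_t}.
\]
\end{theorem}

\begin{proof}
Constants in this proof may depend on $t$. Set
\[
\beta=\frac1{2t+2},\quad\gamma=\frac{\beta}{2\cdot4^t},\quad
\delta=\frac{\gamma^2}{12t},\quad k_0=\Big\lceil\frac8\beta\log\frac8\gamma\Big\rceil .
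\]
Apply Lemma~\ref{lem:hard} with $J=t$, and put $A=80t/(\beta\delta\eta^{d-1})$. Let $\ell_j$ be the least power of two that is at least $(2Aw)^{\alpha_j}$. Then
\begin{equation}\label{eq:grow}
\ell_{j+1}^d\ge Aw\,\ell_j\qquad(0\le j<t).
\end{equation}
For large $N$ and small $c$, we have $1/\eta\le\ell_j\le n'$ and $k_j\ge k_0$ for all $1\le j\le t$.

{\bf A class that is often missed.} For each value of $Y$, define the {\em popularity} of a page as $2^{-b}$ times the number of queries that start a read in it. The popularities sum to at most $tN'$. Set $\pi_0=0$, $\pi_j=\delta\ell_j^d$ for $1\le j\le t$, and $\pi_{t+1}=\infty$. A read has {\em class} $j$ if the popularity of its starting page lies in $[\pi_j,\pi_{j+1})$.

There are $t+1$ classes, so every query misses at least one. Fix a class $j$ for which the expected fraction of queries missing it is at least $1/(t+1)=2\beta$. Call a block of level $j$ {\em exposed} if at least a $\beta$ fraction of its queries miss class $j$. The expected number of exposed blocks is at least $\beta B_j$.

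Let $Z$ consist of the header and all pages of popularity at least $\pi_{j+1}$, each with its address and the following page. Every read of class above $j$ can be answered from $Z$. If $j=t$ the list of pages is empty, and otherwise it has at most $tN'/\pi_{j+1}$ entries. In both cases (\ref{eq:grow}) gives
\begin{equation}\label{eq:Z}
H(Z)\le h+1+\frac{5tN'}{\delta A\ell_j}
=h+1+\frac{\beta\eta^{d-1}N'}{16\,\ell_j}.
\end{equation}

{\bf Splitting the file.} Give each page one of two colors, uniformly and independently of the other pages and of $Y$. A query {\em survives} in color $\sigma$ if it misses class $j$ and, for each of its reads of class below $j$, the starting page and the next page have color $\sigma$.

Fix $Y$ and an exposed block. A query that misses class $j$ survives in color $\sigma$ with probability at least $4^{-t}$. The surviving fraction of the block's $2^b\ell_j^d$ queries thus has mean at least $2\gamma$. Two survival events are independent unless the queries have reads of class below $j$ that start in equal or adjacent pages. Fewer than $2^b\pi_j$ queries start a read in any such page. Each event is therefore dependent on at most $3t\,2^b\pi_j$ of the events, and the surviving fraction has variance at most $3t\delta=\gamma^2/4$. (For $j=0$ there are no such reads, and the variance is zero.) By Chebyshev's inequality, the fraction is below $\gamma$ with probability at most $1/4$.

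Let $\cl B$ be the set of level-$j$ blocks in which the surviving fraction is at least $\gamma$ in each of the two colors. An exposed block belongs to $\cl B$ with probability at least $1/2$. We can therefore fix one coloring for which $\mathbb E|\cl B|\ge\beta B_j/2$, where the expectation is over $Y$ alone. Let $Y_1$ and $Y_2$ be the contents of the two colors.

{\bf Information stored twice.} Let $G$ consist of the set $\cl B$ and the messages of its blocks. It is a function of $Y$. A value of $G$ fixes $k_j|\cl B|$ coins, so it has probability at most $2^{-k_j|\cl B|}$. Hence
\[
H(G)\ge\beta B_jk_j/2 .
\]
Given $Y_\sigma$ and $Z$, we can run the decoder on every query, abandoning it when it asks for an unknown bit. Every query that survives in color $\sigma$ is completed. By Lemma~\ref{lem:hard}(d), the message of each block in $\cl B$ is then confined to a known list of size at most $4/\gamma$. The set $\cl B$ takes $B_j$ bits to specify, so
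\[
H(G\mid Y_\sigma)\le H(Z)+B_j\log\frac8\gamma\le H(Z)+\frac{\beta B_jk_j}8 .
\]
Lemma~\ref{lem:han} with $p=2$ now gives
\[
r+2H(Z)\ge\frac{\beta B_jk_j}4\ge\frac{\beta\eta^{d-1}N'}{4\,\ell_j}.
\]
Substituting (\ref{eq:Z}) and using $\ell_j\le\ell_t$, we obtain
\[
r+2h+2\ge\frac{\beta\eta^{d-1}N'}{8\,\ell_t}=\Omega(N/w^{\alpha_t}).
\]
Since $n^{d-1}\le cN/w^{\alpha_t}$, the error term in (\ref{eq:r}) is absorbed when $c$ is small.
\end{proof}

\subsection{Any number of reads}

The constant in Theorem~\ref{thm:lower} decreases rapidly with $t$. For large $t$ we use a single scale and many colors.

\begin{theorem}\label{thm:many}
For every rich class there is $c>0$ such that, for all $t\ge1$ and $w\ge\log N$ with $t^dw\le cn^{d-1}$, every $(t,w)$-code satisfies
\[
\rho+h\ge\frac{cN}{(t^dw)^{1/(d-1)}} .
\]
\end{theorem}

\begin{proof}
Let $p=16t$. Apply Lemma~\ref{lem:hard} with $\gamma=1/2$ and $J=k_0=1$, and let $\ell_1$ be the least power of two with $k_1=(\eta\ell_1)^{d-1}\ge28pw$. Then $\ell_1=O((tw)^{1/(d-1)})$, which is at most $n'$ for small $c$. Let $G$ list all level-1 messages, so that $H(G)=B_1k_1$. Color the pages with $p$ colors, uniformly and independently.

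Fix $Y$, a block, and a color $\sigma$. The {\em weight} of a page is the fraction of the block's queries that touch it. Rank the pages so that their weights satisfy $\omega_1\ge\omega_2\ge\cdots$. The weights sum to at most $2t$, and so $\omega_u\le2t/u$. Let $X_u$ be the total weight of the pages of color $\sigma$ and rank at least $u$. {\em Reveal} the page of rank $u$ if it has color $\sigma$ and $X_u>1/2$. The unrevealed pages of color $\sigma$ then have total weight at most $1/2$.

Condition on the page of rank $u$ having color $\sigma$, and put $\lambda=u/(2t)$. We have $\lambda\omega_i\le1$ for $i\ge u$, and hence
\[
\mathbb E\,e^{\lambda X_u}\le e\cdot\exp\Big(\frac{(e-1)\lambda\cdot2t}{p}\Big)\le e^{1+\lambda/4}.
\]
By Markov's inequality, the page is revealed with conditional probability at most $e^{1-u/(8t)}$. The expected number of revealed pages is thus at most $p^{-1}\sum_{u\ge1}e^{1-u/(8t)}\le e/2<2$.

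Fix a coloring for which the expected number of revealed pages, summed over all blocks and colors, is at most $2pB_1$. Let $Z_\sigma$ consist of the header bits of color $\sigma$ and the revealed pages of color $\sigma$, with their addresses. Then
\[
\sum_\sigma H(Z_\sigma)\le h+p+10wpB_1 .
\]
From $Y_{-\sigma}$ and $Z_\sigma$ we can complete at least half of the queries in every block. Lemma~\ref{lem:hard}(d) gives $H(G\mid Y_{-\sigma})\le H(Z_\sigma)+3B_1$. By Lemma~\ref{lem:han},
\[
B_1k_1\le pr+h+14wpB_1\le p(r+h)+B_1k_1/2 .
\]
Therefore $r+h\ge B_1k_1/(32t)=\Omega(N/(t\ell_1))$, where $t\ell_1=O((t^dw)^{1/(d-1)})$. For small $c$, the hypothesis again absorbs the error term in (\ref{eq:r}).
\end{proof}

\subsection{Comparison of the bounds}

Because $\rho^*=O(\log N)$, Theorems~\ref{thm:upper} and~\ref{thm:lower} combine as follows. Table~\ref{tab} lists the first cases.

\begin{corollary}\label{cor}
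Fix a rich class and $t\ge1$. There are constants $c,C>0$ such that, for $w\ge\log^2N$,
\[
\begin{aligned}
\Delta(t,w)&=\Theta(N/w^{\alpha_t})&&\text{if }w^{\alpha_t}\le cn,\\
\Delta(t,w)&\le3&&\text{if }w^{\alpha_t}\ge Cn.
\end{aligned}
\]
\end{corollary}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{Images ($d=2$)} & \multicolumn{2}{c|}{Volumes ($d=3$)}\\
\cline{2-5}
Reads & Cost & Threshold & Cost & Threshold\\
\hline
1 & $N/w^{1/2}$ & $N$ & $N/w^{1/3}$ & $N$\\
2 & $N/w^{3/4}$ & $N^{2/3}$ & $N/w^{4/9}$ & $N^{3/4}$\\
3 & $N/w^{7/8}$ & $N^{4/7}$ & $N/w^{13/27}$ & $N^{9/13}$\\
\hline
\end{tabular}
\vspace{2mm}
\caption{Order of $\Delta(t,w)$ for a rich class, and order of the read length $w$ at which it falls to at most 3 bits.}
\label{tab}
\end{table}

The cost thus drops from $\Omega(n^{d-1})$ bits to at most 3 bits when $w$ grows by a constant factor near $n^{1/\alpha_t}$.

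A tiled format that fetches one contiguous range of at most $2w$ bits is a $(1,2w)$-code. In the range of Corollary~\ref{cor} it costs $\Omega(N/w^{1/d})$ bits, however its tiles are shaped or coded. Fetching the same number of bits from two places saves a factor of order at least $w^{1/d^2}$.

With $t=\lceil\log\log w\rceil$ reads, Theorem~\ref{thm:upper} gives a cost of $O(N/w^{1/(d-1)})$. In its range, Theorem~\ref{thm:many} shows that no number of reads improves on this by more than a factor $O(t^{d/(d-1)})$. In particular, for a rich class, a decoder that probes only polylogarithmically many bits incurs a cost of at least $N/\mathrm{polylog}\,N$.

\section{Conclusion}\label{sec:conclusion}

For rich context classes in $d\ge2$ dimensions, every fixed number of reads, and read lengths between $\log^2N$ and the threshold of Corollary~\ref{cor}, we have determined the cost of random access up to a constant factor. Independent blocks, as used by Krishnan and Baron for sequences, have the optimal order for one read. With more reads, nested boundaries do polynomially better and are optimal. The lower bounds use a single source $\theta$ that does not depend on $n$, $t$, or $w$, so they persist when the parameters are known.

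Three questions remain open. First, our code enumerates boundary configurations and is not computationally efficient; we do not know whether a polynomial time code can attain the exponent $\alpha_t$ for $t\ge2$. Second, our bounds concern the worst case image, and the hard source has conditional probabilities equal to zero. We do not know the cost when all conditional probabilities are bounded away from zero. Third, for growing $t$ the bounds of Theorems~\ref{thm:upper} and~\ref{thm:many} leave a gap, which is polynomial in $t$ once $t\ge\log\log w$.

\end{document}
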